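# Complete Roundoff Error Certificates for Finite and Infinite Loops using Bernstein Expansions and Krivine-Stengle Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positivity certificates give tight roundoff error bounds for loop-free programs. Magron, Rocca and Dang asked how to extend them to finite or infinite loops and to conditional statements. We give a hierarchy of linear programs which is sound and complete for loops whose states are bounded and whose tests and denominators stay away from zero. Whenever the error is $O(\varepsilon)$ uniformly in time, the hierarchy proves it, and its bounds converge to the optimal constant. No invariant or contraction hypothesis is needed. For division-free loops, the bound of order $k$ is within $O(\log^2k/k)$ of the optimum, against $O(1/k)$ without loops. When tests can be borderline, we show that no complete system of certificates for $O(\varepsilon)$ bounds exists. At a fixed precision, up to an arbitrarily small change of $\varepsilon$, the error can still be certified within any factor above 2, and no algorithm achieves a factor below 2.

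## 1 Introduction

Controllers, filters and iterative solvers are designed over the reals and executed in floating point. Most of them are loops, and many run with no limit on the number of iterations. To validate such a program, one needs a bound on its roundoff error which holds at all times.

For loop-free programs, the error is split into a part which is linear in the rounding variables and a small remainder. The linear part is then bounded by global optimization [1], [2], [3]. In [1], this is done with Bernstein expansions and with linear programs (LP) based on Krivine-Stengle representations. The cost is linear in the number $m$ of error variables, and the bounds converge at rate $O(1/k)$ for polynomial programs on boxes. That paper ends with the open problem of treating finite loops, infinite loops and conditional statements. We solve this problem when tests are never borderline, and we determine what remains possible when they are.

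### 1.1 Overview

Consider the loop which starts at $x=0$, reads an input $u\in[0,3/16]$ at each iteration, and executes
$$x\leftarrow x\times x+u .$$
If we ignore underflow, the linear part of its error at time $t$ is $\varepsilon y_t$, where
$$y_{t+1}=2x_ty_t+x_t^2e_{t,1}+u_te_{t,2}+(x_t^2+u_t)e_{t,3},\qquad |e_{t,j}|\le1 .$$
Here monotonicity shows that $\sup|y_t|=1$, but the obvious general methods fail. Unrolling $T$ iterations gives $T$ input variables and degree $2^{T-1}$. A Lipschitz constant on $[-1,1]$ gives a bound of order $2^T$.

One may instead look for a polynomial $V$ which never increases along runs. However, $V(x)-V(x^2+u)$ vanishes at the fixed points of the loop, and a Krivine-Stengle representation on a box which vanishes at an interior point is zero. So only constant $V$ can be certified.

We therefore let $V$ increase by a small *drift* $\theta$ at each step. By itself, this controls only about $1/\theta$ steps. Two facts make it sufficient.

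First, a roundoff bound which holds for an explicit number $N$ of iterations holds forever, up to a small tolerance. Indeed, cutting near-repetitions out of a long run leaves a short run with small jumps. The effect of these jumps is controlled by the roundoff bound already proved for short runs.

Second, the drift attainable by an LP of order $k$ decreases exponentially in $k$. The order therefore depends only logarithmically on $N$.

### 1.2 Related Works

Rosa [4] bounds the error of a loop through Lipschitz constants of its body. Fluctuat [5] uses abstract interpretation, and linear filters have dedicated methods [6]. These approaches give sufficient conditions. To our knowledge, no method was known to find the optimal constant for nonlinear loops, or to succeed whenever this constant is finite. For bit-level semantics with unbounded exponents, reachability is undecidable even for linear loops [7].

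Our certificates are barrier functions [8]. A drift term appears in the semidefinite hierarchy of [9] for reachable sets, where an outer bound for all times is obtained when the drift vanishes. Degree bounds for Krivine-Stengle representations of one fixed polynomial on a semialgebraic set are given in [10].

The idea that noise and a pigeonhole argument make reachability decidable is due to Fränzle [11] and to Asarin and Bouajjani [12]. Robust safety is also known to imply the existence of barrier functions [13]. In these works, robustness is assumed or built into the semantics. Our reference run is exact, and robustness is deduced from the bound being certified. Theorem 1(i) below is a standard perturbation estimate, and Theorem 1(ii) is an elementary relative of Tikhomirov's theorem on Hölder shadowing [14].

### 1.3 Key Contributions

▶ We give an algorithm, FPLoop, which solves one LP with $O(m)$ blocks. For bounded loops whose tests and denominators stay away from zero, it can succeed exactly when the error is $O(\varepsilon)$ uniformly in time. Its bounds then converge to the optimal constant (Theorem 4 and Corollary 1).

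▶ For a fixed body and range, the LP for $T$ iterations has size polynomial in $T$ whenever the error constant grows polynomially (Remark 1).

▶ For infinite division-free loops, the convergence rate is $O(\log^2k/k)$ (Theorem 5).

▶ With borderline tests, completeness is impossible, and the threshold for approximating the error at fixed precision is exactly 2 (Theorems 6 and 7).

Section 2 gives the background. Section 3 presents the algorithm and its convergence rate, and Section 4 treats borderline tests.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and $D^r$ for the closed $r$-neighborhood of a set $D$. Boxes are compact, have rational corners and may be degenerate.

### 2.1 Floating Point Loops

A *loop* has an initial set $X\subset\mathbb R^n$ and an input set $U\subset\mathbb R^p$, both finite unions of boxes. Its *body* is a loop-free program with rational constants, operations $+,-,\times,/$, and tests comparing a quantity with zero. If the body computes $F(x,u)$, an *exact run* is a sequence $x_{t+1}=F(x_t,u_t)$ with $x_0\in X$ and $u_t\in U$.

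In the simple rounding model, each input, constant and operation result $v$ becomes $v(1+e)+\sigma e'$ with $|e|,|e'|\le\varepsilon$. The rational $\sigma\in(0,1]$ is fixed, and $\sigma\varepsilon$ is the underflow error. We keep this term, since the states of an infinite loop may decay to zero (see Remark 2 for $\sigma=0$).

We gather the error variables of one iteration in $e\in[-\varepsilon,\varepsilon]^m$ and denote the rounded body by $\hat F(x,u,e)$. By convention, each tested quantity and each component of the new state is the result of an operation which has no other use in the body. In particular,
$$F(x,u)+w\ \text{ is a value of }\hat F(x,u,\cdot)\ \text{ whenever }\|w\|\le\sigma\varepsilon. \tag{1}$$

An *$\varepsilon$-run* is a sequence $\hat x_{t+1}=\hat F(\hat x_t,u_t,e_t)$ with $\hat x_0\in X$. For $1\le T\le\infty$, the roundoff error $E_T(\varepsilon)$ is the supremum of $\|\hat x_t-x_t\|$ over $t\le T$ and over runs with the same initial state and inputs.

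**Definition 1.** A *range* is a finite union of boxes $D$, together with $r\in(0,1]$, such that no denominator or tested quantity vanishes on $D^r\times U$. It is *adequate* up to time $T$ if $D$ contains the $r$-neighborhood of all exact states up to that time. A loop is *regular* if its exact states are bounded and its denominators and tested quantities are bounded away from zero along exact runs.

A range need not be invariant. By compactness, a regular loop has a range which is adequate for all times. For a polynomial body and bounded states, any large box will do.

Given a range, one can compute $\varepsilon_1>0$ and $L\ge1$ with the following properties:

- The sets $X$, $U$ and $D^r$ lie in the ball of radius $L$.
- On $D^r\times U\times[-\varepsilon_1,\varepsilon_1]^m$, the map $\hat F$ is smooth. Its values and its first two differentials in $(x,e)$ have norm at most $L$.

Let $A=\partial_xF$, and let $S=\partial_e\hat F(\cdot,\cdot,0)$ have columns $s_1,\dots,s_m$. A *tangent run* is a solution of
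$$x_{t+1}=F(x_t,u_t),\qquad y_{t+1}=A_ty_t+S_te_t,\qquad y_0=0,\quad\|e_t\|\le1, \tag{2}$$
where $A_t$ and $S_t$ are evaluated at $(x_t,u_t)$. Let $K_T$ be the supremum of $\|y_t\|$ for $t\le T$. This is the quantity which [1] would bound for the unrolled program. It suffices to take $e_t\in\{\pm1\}^m$.

The *gain* $\Gamma_T\ge1$ is defined in the same way, with $S_te_t$ replaced by an arbitrary vector of norm at most 1. While exact states lie in $D^r$, our convention gives
$$\sigma\Gamma_T\le K_T\le L\Gamma_T. \tag{3}$$
We omit the index when $T=\infty$.

### 2.2 Bernstein Expansions

On $[0,1]^d$, the Bernstein basis of degree $q$ in each variable is
$$B_{q,\alpha}(z)=\prod_i\binom q{\alpha_i}z_i^{\alpha_i}(1-z_i)^{q-\alpha_i}.$$
We write $b_\alpha(f)$ for the coefficients of $f$. The notation $f\succeq g$ means that $f-g$ has nonnegative coefficients, at a degree given by the context.

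**Property 1 (Products).** The relation $f\succeq0$ is preserved by sums, products and degree elevation. Hence it is preserved by composition with a polynomial map $\pi$ whose components satisfy $0\preceq\pi_i\preceq1$.

**Property 2 (Small values).** If $f\succeq0$ at degree $q$, then $b_\alpha(f)\le(q+1)^df(\alpha/q)$.

Indeed, the $(q+1)^d$ basis polynomials sum to 1, and $B_{q,\alpha}$ is the largest of them at $\alpha/q$.

**Property 3 (Concentration [15]).** The sum of $B_{q,\alpha}(z)$ over all $\alpha$ with $\|\alpha/q-z\|\ge\delta$ is at most $2d\exp(-2q\delta^2)$.

### 2.3 Krivine-Stengle Representations and Transition Systems

For $\mathbf G=\{v\in[0,1]^d: g_i(v)\ge0\text{ for all }i\}$, let $\mathcal H_k(\mathbf G)$ be the cone spanned by products of at most $k$ factors among $v_i$, $1-v_i$, $g_i$, $1-g_i$. We scale the $g_i$ so that $-1\preceq g_i\preceq1$. If $f\succeq0$ at degree $q$, then $f\in\mathcal H_{qd}(\mathbf G)$.

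A *transition system* is a finite directed multigraph with a source and a sink. Every other vertex $\ell$ has a unit cube as its state space. An edge from $\ell$ to $\ell'$ carries a set $\mathbf G$ and polynomial maps $\pi,\pi'$, and it allows the moves $\pi(v)\to\pi'(v)$ for $v\in\mathbf G$. We rescale the state spaces so that all Bernstein coefficients of $\pi$ and $\pi'$ lie in $[1/4,3/4]$. The integer $\nu$ bounds all dimensions and degrees, and the number of $g_i$ on each edge.

An *$\eta$-path* is a walk from the source, with a point $v_t$ in the unit cube of each edge, such that $g_i(v_t)\ge-\eta$ and $\|\pi'(v_t)-\pi(v_{t+1})\|\le\eta$.

## 3 A new algorithm to compute roundoff error bounds of loops

### 3.1 The linear part controls the error

**Theorem 1.** *Suppose that the exact states up to time $T$ lie in $D^{r/2}$.*

*(i) If $\Gamma_T<\infty$ and $\varepsilon\le\min\{\varepsilon_1,\,r/(4L^2\Gamma_T^2)\}$, then $|E_T(\varepsilon)-K_T\varepsilon|\le2L^3\Gamma_T^3\varepsilon^2$.*

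*(ii) If $E_T(\varepsilon)\le\min\{r/2,\sqrt{\sigma\varepsilon/L}\}$ for a single $\varepsilon>0$, then $\Gamma_T\le2E_T(\varepsilon)/(\sigma\varepsilon)$.*

*Proof.* (i) Put $d_t=\hat x_t-x_t$. As long as $\|d_t\|\le2L\Gamma_T\varepsilon\le r/2$, Taylor's formula gives
$$d_{t+1}=A_td_t+S_te_t+h_t,\qquad\|h_t\|\le2L^3\Gamma_T^2\varepsilon^2\le L\varepsilon .$$
The forcing term has norm at most $2L\varepsilon$, so the bound on $d_t$ persists by the definition of $\Gamma_T$. The terms $h_t$ contribute at most $\Gamma_T\sup\|h_t\|$.

(ii) Take an exact run, and let $y_{t+1}=A_ty_t+w_t$ with $y_0=0$ and $\|w_t\|\le1$. Put $\hat x_t=x_t+\frac12\sigma\varepsilon y_t$. If this is an $\varepsilon$-run up to time $t$, then
$$\|\hat x_{t+1}-F(\hat x_t,u_t)\|\le\tfrac12\sigma\varepsilon+\tfrac12LE_T(\varepsilon)^2\le\sigma\varepsilon .$$
By (1), it is an $\varepsilon$-run up to time $t+1$. Hence $\frac12\sigma\varepsilon\|y_t\|\le E_T(\varepsilon)$ for all $t\le T$. ∎

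### 3.2 Reduction to finitely many iterations

Fix $R\ge1$. An *$\eta$-chain* is a finite sequence $(x'_t,y'_t)$ which starts in $X\times\{0\}$ and satisfies the two recurrences in (2) up to defects $\eta$ and $R\eta$, respectively. Here $A$ and $S$ are evaluated at $(x'_t,u_t)$. We also require $x'_t\in D^r$ and $\|y'_t\|\le R$, except possibly at the last point.

**Lemma 1.** *Suppose that the exact states up to time $N$ lie in $D$ and that $\Gamma_N\le G$. Let $0<\rho\le r$ and $\eta\le\rho/(4LRG^2)$. For an $\eta$-chain with at most $N$ steps, the tangent run with the same initial state and the same $u_t,e_t$ satisfies*
$$\|x'_t-x_t\|\le\rho/2,\qquad\|y'_t-y_t\|\le3\rho/4 .$$

*Proof.* Put $d_t=x'_t-x_t$. While $\|d_t\|\le2G\eta\le\rho/2$, we have
$$\|d_{t+1}-A_td_t\|\le\eta+\tfrac L2(2G\eta)^2\le2\eta ,$$
so this bound persists. The difference $y'_t-y_t$ obeys the same linear recurrence, with a forcing term of norm at most $R\eta+L(2G\eta)R$. It is therefore at most $3LRG^2\eta$. ∎

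**Theorem 2 (Cutoff).** *Let $0<\rho\le r$, $R\ge a+1$ and*
$$N>\lceil8L^2RG^2/\rho\rceil^{2n}.$$
*Suppose that the exact states up to time $N$ lie in $D$, that $K_N\le a$ and that $\Gamma_N\le G$. Then all exact states lie in $D^{\rho/2}$, and $K\le a+\rho$.*

*Proof.* Otherwise, take a tangent run and the first time $\bar t$ at which $x_t\notin D^{\rho/2}$ or $\|y_t\|>a+\rho$. Before that time, $z_t=(x_t,y_t/R)$ lies in $[-L,L]^{2n}$. Partition this cube into fewer than $N$ cells of side at most $\eta=\rho/(4LRG^2)$.

Set $t_0=0$. If $t_i+1=\bar t$, set $t_{i+1}=\bar t$ and stop. Otherwise, let $t_{i+1}$ be the last time before $\bar t$ at which the run visits the cell of $z_{t_i+1}$. The times $t_i$ increase, and no cell is selected twice.

The states at the times $t_i$ thus form an $\eta$-chain with at most $N$ steps, ending at $(x_{\bar t},y_{\bar t})$. Lemma 1 gives $x_{\bar t}\in D^{\rho/2}$ and $\|y_{\bar t}\|\le a+3\rho/4$, a contradiction. ∎

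### 3.3 Krivine-Stengle representations with a drift

To a transition system we associate the following LP, whose unknowns are $\theta$ and polynomials $V_\ell$ of degree at most $k$:
$$\begin{aligned}\theta_k:=\min\ &\theta\\ \text{s.t. }\ &\theta\ge0,\quad V_{\rm source}=0,\quad V_{\rm sink}=1,\\ &V_\ell\circ\pi+\theta-V_{\ell'}\circ\pi'\in\mathcal H_k(\mathbf G)\quad\text{on every edge.}\end{aligned} \tag{4}$$
Summing along a $0$-path which reaches the sink in $j$ edges gives $j\theta_k\ge1$.

**Theorem 3.** *If no $\eta$-path reaches the sink, where $0<\eta\le1$, then*
$$\theta_k\le Ck^\nu\exp(-k\eta^2/C),$$
*where $C$ depends only on $\nu$.*

*Proof.* Let $Y_\ell$ be the set of end points of $\eta$-paths at $\ell$. For an integer $q\ge1$, put $\tau=2\nu\exp(-q\eta^2/8)$ and
$$P_\ell=\sum_{\operatorname{dist}(\alpha/q,Y_\ell)>\eta/2}B_{q,\alpha},\qquad Q(s)=\sum_{j/q<1/2-\eta/4}B_{q,j}\Big(\frac{1+s}2\Big).$$
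Set $P_{\rm source}=0$ and $P_{\rm sink}=1$. By Property 3:

- $P_\ell\le\tau$ on $Y_\ell$, and $1-P_\ell\le\tau$ at distance at least $\eta$ from $Y_\ell$;
- $Q\le\tau$ on $[0,1]$, and $1-Q\le\tau$ on $[-1,-\eta]$.

Fix an edge with constraints $g_1,\dots,g_c$, and consider the $c+2$ polynomials
$$1-P_\ell\circ\pi,\qquad P_{\ell'}\circ\pi',\qquad1-Q(g_1),\ \dots,\ 1-Q(g_c).$$
At each point $v$ of the cube, one of them is at most $\tau$. Indeed, suppose that $\pi(v)$ is at distance less than $\eta$ from $Y_\ell$ (a void condition at the source) and that all $g_i(v)\ge-\eta$. Then $\ell'$ is not the sink, and $\pi'(v)\in Y_{\ell'}$.

By Property 1, their coefficients of degree $q\nu^2$ lie in $[0,1]$. By Property 2, at each index one of these coefficients is at most $\tau'=(q\nu^2+1)^\nu\tau$. So the sum of the $c+2$ polynomials is $\preceq c+1+\tau'$, that is,
$$P_\ell\circ\pi+\tau'-P_{\ell'}\circ\pi'+\sum_iQ(g_i)\succeq0. \tag{5}$$

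Property 2 also gives $Q\preceq\tau'$ on $[0,1]$, so $\tau'-Q(g_i)\in\mathcal H_q(\mathbf G)$. Adding these polynomials to (5) shows that the $P_\ell$ are feasible at order $q\nu^3$ with drift $(\nu+1)\tau'$. Take $q=\lfloor k/\nu^3\rfloor$. For $k<\nu^3$, use $\theta_k\le1$. ∎

### 3.4 Algorithm FPLoop

Given a range and a candidate bound $a$, put $R=\lceil a\rceil+1$. We encode (2) by a transition system with a vertex *head*, whose state is $(x,y)$, and vertices $0,\dots,m$, whose state is $(x,u,y)$.

| Edge | Move | Domain |
|---|---|---|
| source → head | start at $(x,0)$ | $x\in X$ |
| head → $0$ | choose $u$, then $y\leftarrow A(x,u)y$ | $\Vert y\Vert\le R$ |
| $j-1\to j$ | $y\leftarrow y\pm s_j(x,u)$ | $\Vert y\Vert\le LR$ |
| $m$ → head | $x\leftarrow F(x,u)$ | $\Vert y\Vert\le LR$ |
| head → sink | none | $x\notin\operatorname{int}D$ or $\Vert y\Vert\ge a$ |

The three middle rows are the *inner* edges. There is one for each sign, each box of $D$ and each box of $U$. On such a product of boxes the body follows a single branch. The last domain is restricted to $\|x\|\le L$, $\|y\|\le LR$ and split into boxes.

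If the body has divisions, we write the formulas of an edge over a nonvanishing common denominator $\delta$. We then add a bounded variable $w$ with the constraints $\pm(w\delta-1)\ge0$.

For finite $T$, we arrange $T$ copies of the cycle in a line. Once $y$ is divided by $R$, the rescaling of Section 2.3 can be chosen independently of $a$ and $T$.

> **Algorithm FPLoop**
>
> **Input:** a loop, a range, $T\le\infty$, rationals $a>0$ and $0<\rho\le r$, an order $k$.
>
> 1. If $T<\infty$, set $N:=T$. Otherwise set $N:=1+\lceil8L^2R^3/(\rho\sigma^2)\rceil^{2n}$.
> 2. Compute $\theta_k$ by solving LP (4).
> 3. If $((m+2)N+2)\,\theta_k<1$, return $a+\rho$. Otherwise fail.

**Theorem 4.** *(i) If FPLoop returns $a+\rho$, then the exact states up to time $T$ lie in $D^{r/2}$ and $K_T\le a+\rho$. In particular, Theorem 1(i) applies.*

*(ii) If the range is adequate up to time $T$ and $a\ge K_T+\rho$, then FPLoop succeeds for all*
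$$k\ge C\,R^2\Gamma_T^4\rho^{-2}\log(2NR\Gamma_T/\rho),$$
*where $C$ depends only on the body, $X$, $U$ and the range.*

*Proof.* (i) A tangent run with signs $e_t$, followed until it first meets the condition in the last row, is a $0$-path. By Step 3, it cannot meet this condition within $N$ iterations. So the exact states up to time $N$ lie in $D$, and $K_N\le a$. If $T=\infty$, use (3) and Theorem 2 with $G=R/\sigma$.

(ii) Consider an $\eta$-path. Within one iteration, the pairs $(x,u)$ used by its $m+2$ edges differ by $O(\eta)$, and $w=1/\delta+O(\eta)$. The maps $F$, $A$, $s_j$ are Lipschitz on the compact set $D^r\times U$. Hence the successive arrival points at the head form an $O(\eta)$-chain, with $2R$ in place of $R$.

Take $\eta=\rho/(C'R\Gamma_T^2)$ with $C'$ large. By Lemma 1, at any point where the path leaves the head, $x$ is at distance less than $r$ from an exact state and $\|y\|<K_T+\rho$. So no $\eta$-path reaches the sink, and Theorem 3 gives the result. ∎

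**Corollary 1 (Completeness).** *For a regular infinite loop, the following are equivalent:*

*(a) $E(\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$;*

*(b) $E(\varepsilon)=o(\sqrt\varepsilon)$;*

*(c) FPLoop succeeds for some choice of its parameters.*

*In this case, the infimum of the returned bounds is $K=\lim_{\varepsilon\to0}E(\varepsilon)/\varepsilon$.*

*Proof.* Clearly (a) implies (b). By Theorem 1(ii) and (3), (b) implies $K<\infty$. Theorem 4(ii) then gives (c), with bounds arbitrarily close to $K$. Theorems 4(i) and 1(i) give the remaining claims. ∎

**Remark 1.** For $T=\infty$ and a fixed number of boxes, LP (4) has $O(m)$ blocks, each of size $k^{O(n+p)}$ at fixed degree of the body. It does not depend on $\varepsilon$. For finite $T$, there are $T$ times as many blocks. So, for a fixed body, adequate range and tolerance, the size is polynomial in $T$ whenever $K_T$ is polynomially bounded.

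**Remark 2.** Running FPLoop on the model $\hat F=F+e$ certifies a bound on $\Gamma$ directly. This bound can replace $R/\sigma$ as the value of $G$, and it can be used in Theorem 1(i). With this variant, Theorems 4 and 5 also hold for $\sigma=0$, for every loop of finite gain.

### 3.5 Convergence rate of FPLoop

Theorem 4 gives the rate $O(\sqrt{\log k/k})$. We now improve it for division-free bodies, where every edge is a box. The tool is a lemma which turns a pointwise inequality into an inequality between coefficients. Here $|\cdot|$ denotes the Euclidean norm.

**Lemma 2.** *Let $\psi:[0,1]^d\to\mathbb R$ be $q/2$-Lipschitz, with $\psi+\frac q2|z|^2$ convex. Let $W=\sum_\alpha c_\alpha B_{q,\alpha}$, where $c_\alpha$ is the largest constant such that $c_\alpha B_{q,\alpha}\le e^\psi$ on the cube. Let $\pi:[0,1]^{d'}\to[1/4,3/4]^d$ be a map whose components are affine functions of distinct variables.*

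*If $f\succeq0$ at degree $\kappa\ge16q$ and $f\le e^{\psi\circ\pi}$ on $[0,1]^{d'}$, then, at degree $\kappa$,*
$$f\preceq e^{6d}(\kappa+1)^{d'}\,W\circ\pi .$$

*Proof.* Fix $\beta$ with $b_\beta(f)>0$, and let $J$ be the image of $\pi$. Maximize $b_\beta(f)B_{\kappa,\beta}$ over the variables on which $\pi$ does not depend. This gives a function $\mu\le e^\psi$ on $J$ such that $\log\mu+\frac\kappa2|z|^2$ is concave. Multiply $\mu$ by a constant at least 1, so that it touches $e^\psi$ at a point $z^*\in J$.

After adding $\frac q2|z-z^*|^2$ to both, $\log\mu$ is concave and $\psi$ is convex. They are therefore separated by an affine function $l(z)=\psi(z^*)+\xi\cdot(z-z^*)$. Using strong concavity for the first inequality, we obtain
$$\log\mu\le l-\tfrac\kappa2|z-z^*|^2\ \text{ on }J,\qquad l-\tfrac q2|z-z^*|^2\le\psi\ \text{ on }[0,1]^d. \tag{6}$$
The Lipschitz bound gives $|\xi_i|\le q/2$.

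Let $\alpha_i\in[0,q]$ be an integer nearest to $qz_i^*+\xi_iz_i^*(1-z_i^*)$, and put $\omega=e^{\psi(z^*)}B_{q,\alpha}/B_{q,\alpha}(z^*)$. The gradient of $\log\omega$ at $z^*$ differs from $\xi$ by at most 3 in each coordinate. Its Hessian is diagonal, with entries at most $-q$ on the cube and at least $-16q$ on $J$. By (6), $\omega\le e^{3d}e^\psi$ on the cube and $\mu\le e^{3d}\omega$ on $J$. Hence
$$b_\beta(f)B_{\kappa,\beta}\le e^{6d}c_\alpha\,B_{q,\alpha}\circ\pi\quad\text{on }[0,1]^{d'}. \tag{7}$$

The polynomial $B_{q,\alpha}\circ\pi$ is a product of univariate polynomials, each a product of affine functions positive on $[0,1]$. With $s=v/(1-v)$, each of these polynomials equals $(1-v)^\kappa$ times a polynomial in $s$ with $\kappa$ negative roots. The latter has positive log-concave coefficients, so each of its terms is the largest one for some $s>0$.

There is thus an interior point at which the term of index $\beta$ is the largest in the Bernstein expansion of $B_{q,\alpha}\circ\pi$. Evaluating (7) at this point gives
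$$b_\beta(f)\le e^{6d}(\kappa+1)^{d'}c_\alpha\, b_\beta(B_{q,\alpha}\circ\pi)\le e^{6d}(\kappa+1)^{d'}b_\beta(W\circ\pi).\qquad∎$$

**Theorem 5.** *Consider an infinite division-free loop with an adequate range and $K<\infty$. There is a constant $C$ such that, for $K+\rho\le a\le K+1$ and $k\ge2$,*
$$\theta_k\le\exp(C\log^2k-k\rho/C).$$
*Consequently, FPLoop certifies at order $k$ a bound $K+O(\log^2k/k)$.*

*Proof.* The integer $R$ takes at most two values, so we fix it. Then only the edges to the sink depend on $a$. Constants below do not depend on $\rho$ or $k$. We call the end points of $0$-paths *true states*.

*Step 1: contraction near true states.* Along an exact run, let $\Omega_0=\{0\}$ and $\Omega_{t+1}=A_t\Omega_t+[-1,1]^n$. For $t\ge1$, the set $\Omega_t$ contains the unit ball and lies in the ball of radius $\Gamma$. Hence $(1+1/\Gamma)A_t\Omega_t\subseteq\Omega_{t+1}$. Products of consecutive matrices $A_t$ therefore decay exponentially, uniformly over runs.

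The Jacobian of one iteration of (2) in $(x,y)$ is block triangular, with diagonal blocks $A_t$ and a bounded third block. So there is $t_0$ such that any $t_0$ iterations have a Jacobian of norm at most $1/4$ at true head states. The norm is at most $1/2$ on a neighborhood of fixed radius, and this neighborhood is mapped into itself.

A *continuation* of length $i$ is a composition of $i$ successive inner moves which ends at the head, with fixed signs and future inputs. It starts at a vertex $\ell(i)$ determined by $i$ modulo $m+2$. By the contraction above and the chain rule, there are $\delta>0$ and $\beta<1$ such that the following holds within distance $\delta$ of the true states. All continuations have uniformly bounded first and second derivatives, and those of length $i$ end within $O(\beta^i)$ of a true state.

*Step 2: semiconvex value functions.* Choose a smooth $\chi(x)\ge0$ which is 0 at exact states and 1 outside $\operatorname{int}D$. Put $h=\max\{\chi(x),\|y\|-K\}$. Then $h=0$ at true head states, and $h\ge\rho$ on the edges to the sink. Let $H_i$ be the supremum of $h\circ\Phi$ over continuations $\Phi$ of length $i$. It vanishes at true states and is $O(\beta^i)$ within distance $\delta$ of them.

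By the proof of Theorem 4(ii), we can fix $\eta<\delta/2$ so small that the sets $Y_\ell$ of end points of $\eta$-paths lie within $\delta/2$ of the true states. Choose smooth functions $\chi_\ell$ with values in $[0,1]$, equal to 1 on $Y_\ell$ and to 0 at distance at least $\eta$ from it. Let $M$ bound $h$ and all the $H_i$, and set
$$\psi_0=h,\qquad\psi_i=\chi_{\ell(i)}H_i+(1-\chi_{\ell(i)})M\quad(i\ge1).$$

Each $\psi_i$ is a supremum of functions with uniformly bounded first and second derivatives. So, for some $\gamma$ independent of $i$, it is $\gamma$-Lipschitz and $\psi_i+\gamma|z|^2$ is convex. On an inner edge from $\ell=\ell(i+1)$ to $\ell'=\ell(i)$, we have
$$\psi_i\circ\pi'\le\psi_{i+1}\circ\pi. \tag{8}$$
Indeed, if $\chi_\ell(\pi v)=0$, the right side is $M$. Otherwise $\pi'v\in Y_{\ell'}$, and the left side is $H_i(\pi'v)\le H_{i+1}(\pi v)\le\psi_{i+1}(\pi v)$.

*Step 3: telescoping.* Let $q$ be large, put $\lambda=q/(2\gamma)$, and let $W_i$ be the polynomial of Lemma 2 for $\lambda\psi_i$. It satisfies $W_i\le(q+1)^\nu e^{\lambda\psi_i}$. From now on, $\preceq$ refers to a degree $O(q)$, and $\Xi$ denotes quantities of size $\exp(O(\log^2q))$. By (8), Property 1 and Lemma 2, there is $\Pi=q^{O(1)}$, with $\Pi\ge1$, such that
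$$W_i\circ\pi'\preceq\Pi\,W_{i+1}\circ\pi\ \text{ on inner edges},\qquad e^{\lambda\rho}\preceq\Pi\,W_0\circ\pi\ \text{ on edges to the sink}.$$

Choose a multiple $I=O(\log q)$ of $m+2$ with $\lambda H_I\le1$. Let $W^\ell$ be the sum of $\Pi^iW_i$ over $i\le I$ with $\ell(i)=\ell$. On an inner edge,
$$W^{\ell'}\circ\pi'\preceq W^\ell\circ\pi+\Delta, \tag{9}$$
where $\Delta=\Pi^IW_I\circ\pi'$ if $\ell'$ is the head, and $\Delta=0$ otherwise. We have $\Delta(v)\le\Xi$ when $\pi'v\in Y_{\ell'}$, and $W^\ell\le\Xi$ at true states. By Property 2, $W^\ell\preceq\Lambda$ for some $\Lambda=e^{O(q)}$ with $\Lambda\ge e^\lambda$.

*Step 4: states far from true runs.* Take the polynomials $P_\ell$ from the proof of Theorem 3, with a degree $O(q)$ large enough that $\tau'\le1/\Lambda$. Relation (5) holds on inner edges whether or not $\eta$-paths reach the sink, and it has no terms $Q(g_i)$ here. Define
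$$V_\ell=\Lambda P_\ell+(1-P_\ell)W^\ell .$$

On an edge, write $V,P,W$ for the compositions with $\pi$, and $V',P',W'$ for those with $\pi'$. On inner edges, (5) and (9) give
$$V-V'=(P-P')(\Lambda-W')+(1-P)(W-W')\succeq-1-(1-P)\Delta .$$
The polynomial $(1-P)\Delta\succeq0$ has values at most $\Xi$, since either $\pi'v\in Y_{\ell'}$ or $1-P(v)\le1/\Lambda$. By Property 2, $V+\Xi-V'\succeq0$.

On edges from the source, $V'\succeq0$ has values at most $\Xi$, so $V'\preceq\Xi$. On edges to the sink, put $\Theta=e^{\lambda\rho}/\Pi$. Then
$$V-\Theta=P(\Lambda-\Theta)+(1-P)(W-\Theta)\succeq0 .$$
Thus the $V_\ell/\Theta$ are feasible at order $O(q)$ with drift $\Xi/\Theta$. This proves the estimate.

Finally, $\log N=O(\log(2/\rho))$. Take $\rho$ to be a large multiple of $\log^2k/k$, and try $a=\rho,2\rho,\dots$ in turn. For large $k$, FPLoop succeeds for some $a\le K+2\rho$. ∎

## 4 Borderline Tests & Limits of Certification

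We now allow rounding to change the outcome of a test. The exact semantics can then simulate a Turing machine on a bounded set. We avoid this difficulty by comparing two rounded runs.

### 4.1 A factor of two for arbitrary tests

**Theorem 6.** *Consider an infinite division-free loop with arbitrary tests and bounded exact states. Let $0<\varepsilon<\varepsilon'$ be rationals with $E(\varepsilon')<\infty$. For every rational $a>2E(\varepsilon')$, an instance of LP (4) certifies that $E(\varepsilon)\le a$. Hence, for every $c>2$, one can compute $a$ with*
$$E(\varepsilon)\le a\le cE(\varepsilon').$$

*Proof.* Put $\bar\varepsilon=(\varepsilon+\varepsilon')/2$ and choose an integer $M$. We use one vertex, with state $(x,x')$, which is entered from the source at $x=x'\in X$.

For each pair of branches of the body and each box of $U$, an edge performs one iteration of two $\bar\varepsilon$-runs with a common input. Its domain is $\|x\|,\|x'\|\le M$, and its constraints $g_i\ge0$ are the tests, taken as weak inequalities. Edges lead to the sink when $\|x\|\ge M$, $\|x'\|\ge M$ or $\|x-x'\|\ge a$, within a box containing all arrival points.

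Partition $[-M,M]^{2n}$ into $N$ cells of side at most $\sigma(\bar\varepsilon-\varepsilon)$. We accept if $(N+3)\theta_k<1$.

Suppose that an exact run and an $\varepsilon$-run reach the sink together. Shorten this pair as in the proof of Theorem 2. The jumps are absorbed by the absolute errors of the last operations. We obtain a $0$-path to the sink with at most $N+3$ edges. So acceptance implies $E(\varepsilon)\le a$.

Conversely, take $M$ greater than the supremum of the norm over all $\varepsilon'$-runs, and consider the arrival points of an $\eta$-path. At each of them, the chosen branches satisfy their tests and give the next point up to $O(\eta)$. For small $\eta$, we remove these defects by changing the absolute error variables of the tested and final operations by at most $\varepsilon'-\bar\varepsilon$. By the convention of Section 2.1, nothing else changes.

The two components are thus $\varepsilon'$-runs with the same initial state and inputs, so they differ by at most $2E(\varepsilon')<a$. For small $\eta$, no $\eta$-path reaches the sink, and Theorem 3 gives acceptance for large $k$.

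Finally, the numbers $E_T(\varepsilon')$ are computable by quantifier elimination and increase to $E(\varepsilon')>0$. Enumerate $(a,M,k,T)$ until an accepted $a$ is at most $cE_T(\varepsilon')$. ∎

### 4.2 Impossibility results

We use two known undecidable problems.

**(A)** A map $\Phi$ into $[0,1]^2$ is defined on finitely many disjoint boxes of $[0,1]^2$ and is affine, with rational coefficients, on each. It is undecidable whether the orbit of a given rational point is defined forever. This follows from the standard simulation of Turing machines [16], [17].

**(B)** Given rational matrices $M_0,M_1$ and vectors $x_0,b$, it is undecidable whether $b^\top M_{i_t}\cdots M_{i_1}x_0>0$ for some word. This is the strict threshold problem for probabilistic automata [18]. Positive instances are recursively enumerable, so negative ones are not.

**Theorem 7.** *The following statements hold for infinite division-free loops with bounded exact states.*

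*(i) Even without tests, it is undecidable whether $E(\varepsilon)=O(\varepsilon)$.*

*(ii) If tests are used only to compute minima and maxima, the loops with $E(\varepsilon)=O(\varepsilon)$ are not recursively enumerable. So they have no sound and complete system of checkable certificates.*

*(iii) No algorithm achieves the last conclusion of Theorem 6 with a constant $c<2$.*

*Proof.* (i) Take an instance of (A), and parametrize its $i$-th box by an affine map $\xi_i(v)$ with $v\in[0,1]^2$. Let
$$\phi(x,u,v)=\prod_i\tfrac14\big(|x-\xi_i(v)|^2+|u-\Phi(\xi_i(v))|^2\big).$$
This polynomial has values in $[0,1]$ on the unit cube. It vanishes for some $v$ exactly when $\Phi(x)$ is defined and equals $u$. Start at the given point with $w=1$, read $u,v\in[0,1]^2$, and execute simultaneously
$$x\leftarrow u,\qquad w\leftarrow\big(w(1-\phi(x,u,v))\big)^2 .$$

If the orbit is infinite, some exact run has $w_t=1$ and $\partial w_{t+1}/\partial w_t=2$ for all $t$. Then $K=\infty$. Otherwise, by compactness, $w_{t_0}\le w^*<1$ for some $t_0$ and $w^*$ and for all inputs. Then $w_t\to0$ and $A_t\to0$ uniformly, so $K<\infty$. Theorem 1 concludes.

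(ii) In (B), scale both matrices to have norm at most $1/2$. Read $u\in[0,1]$ and execute
$$x\leftarrow((1-u)M_0+uM_1)x. \tag{10}$$
This contraction has error $O(\varepsilon)$ uniformly in time. Since $b^\top x_t$ is affine in each input, it can be positive exactly when the instance is positive. Add two variables starting at zero, with
$$w\leftarrow\max\{w/2,\,b^\top x\},\qquad z\leftarrow\max\{0,\min\{2z,w\}\}.$$
In exact runs, $z=0$ at all times.

For a negative instance, $w=0$ too. In an $\varepsilon$-run, a wrong test changes a minimum or maximum by $O(\varepsilon)$. Thus $|\hat w_{t+1}|\le(\frac12+O(\varepsilon))|\hat w_t|+O(\varepsilon)$, and $|\hat z_{t+1}|\le|\hat w_t|+O(\varepsilon)(1+|\hat z_t|)$. Hence $E(\varepsilon)=O(\varepsilon)$.

For a positive instance, some exact run reaches a value $w^*>0$. At that time, add the error $\sigma\varepsilon$ to $z$, and make no other error. After $t$ further steps we have $\hat z=2^t\sigma\varepsilon$, as long as $2^t\sigma\varepsilon\le2^{-t}w^*$. Hence $E(\varepsilon)=\Omega(\sqrt\varepsilon)$.

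(iii) Add instead to (10) a single variable $z$ starting at zero, with the update

> if $((u+1)-1)-u<0$ then $z\leftarrow-1$; else if $b^\top x>0$ then $z\leftarrow1$; else $z\leftarrow0$.

Exact runs never take the first branch, while $\varepsilon$-runs may take it at any time. For a positive instance, $E(\varepsilon)\ge2$ for every $\varepsilon>0$. For a negative one, the exact value of $z$ is always 0, so $E(\varepsilon')\le1+O(\varepsilon')$ with a computable constant. In both cases $E(\varepsilon')$ is finite for small $\varepsilon'$. For small enough $\varepsilon'$, a factor $c<2$ would therefore decide (B). ∎

## 5 Conclusion and Future Works

We have extended the certificates of [1] to finite and infinite loops with conditional statements. For regular loops, every true $O(\varepsilon)$ bound has an LP certificate, with an arbitrarily small loss in the constant. The cost stays linear in the number of error variables. For division-free bodies, infinitely many iterations cost at most a factor $\log^2k$ in the convergence rate. Theorem 7 shows that the method cannot be turned into a decision procedure, and that its completeness cannot be extended to borderline tests.

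These results concern the simple rounding model, not the exact bit-level error. We have not implemented FPLoop, and the size of its LP is exponential in $n+p$. Exploiting sparsity among the state variables is therefore a natural next step. It also remains open whether the logarithms in Theorem 5 can be removed, and whether completeness holds when only one output, rather than the whole state, has error $O(\varepsilon)$.
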